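# Nyström Approximation for Optimal Learning of Lyapunov Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the Lyapunov exponents of an unknown expanding map can be learned from one orbit. Consider uniformly expanding $C^r$ maps of the $d$-dimensional torus, with $r\ge2$ and $r>d/2$. Up to logarithmic factors, the minimax error for the Kolmogorov–Sinai entropy from $n$ exact observations is $n^{-(r-1/2)}$ if $d=1$ and $n^{-\frac{r-1}{d}-\frac{r-1}{2r}}$ if $d\ge2$. The same holds for the largest exponent, and for every partial sum of exponents, under a domination condition. These rates are faster than both the central limit rate and the rate at which a Jacobian can be interpolated. They are attained by Nyström approximation with sequential sub-sampling, followed by a correction computed from the residuals.

## 1 Introduction

Lyapunov exponents are the standard measure of chaos in a time series. The largest one sets the horizon of forecasting, and the sum of the positive ones gives the rate at which information is produced. When the equations of motion are unknown, the exponents must be estimated from a single record. This raises the question, discussed by Eckmann and Ruelle (1992), of how long that record has to be.

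The usual approach fits Jacobians locally and multiplies them along the observed orbit (Sano and Sawada, 1985; Eckmann et al., 1986). It has two sources of error. Interpolating the derivative of a $C^r$ map from $n$ points in dimension $d$ costs $n^{-(r-1)/d}$. Averaging along a chaotic orbit typically costs $n^{-1/2}$, even with exact Jacobians. To our knowledge, it has been open whether either cost is necessary, and no minimax rate for Lyapunov exponents has been known over a nonparametric class of deterministic chaotic maps.

We answer the question for uniformly expanding maps, with an estimator whose first step uses a contiguous block of centers, as in the Nyström method with sequential sub-sampling of Sun, Dai, Wang and Lin (2021). Three observations connect their work to this problem. First, a deterministic orbit is not strongly mixing, but an expanding orbit read backwards is $\tau$-mixing. Their Bernoulli autoregression is the time reversal of the doubling map. Second, a contiguous block inherits this property, so it supplies good Nyström centers and leaves the earlier observations almost independent of the fit. Third, they use the residuals of the fit to extract noise. A deterministic series has no noise, so its residuals are exact values of the error of the fitted map.

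Two difficulties remain: (i) an exponent reacts to that error at every spatial scale, including scales much finer than the spacing of the data; and (ii) a lower bound must handle sampling points that the unknown map itself generates.

For the first, we expand the exponent to second order along shadowing orbits and estimate the linear term from the residuals, at a resolution finer than the data spacing. For the second, we put a Gaussian prior on the map. The posterior uncertainty of the linear term is then exactly the error of a Nyström projection onto the orbit, which we bound from below by controlling clusters of orbit points.

The paper makes three contributions.

- *Methodology:* We construct an estimator from two sub-samples, a contiguous one for the Nyström fit and a spaced one for the correction.
- *Upper bound:* The estimator improves on both $n^{-1/2}$ and $n^{-(r-1)/d}$ by a power of $n$ whenever $r\ge2$ and $r>d/2$.
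- *Lower bound:* In the same range no estimator does better, up to logarithmic factors. The optimal exponent takes different forms for $d=1$ and $d\ge2$.

Section 2 describes the estimator, and Section 3 states the rates. Section 4 compares them with earlier work, and Section 5 contains the proofs.

## 2 Learning Lyapunov Exponents via Nyström Approximation

This section introduces the problem and the two steps of the estimator.

### 2.1 Chaotic time series

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. We write $|\cdot|$ for the Euclidean norm, the operator norm and the distance on the torus. A map $T$ of the torus is identified with a lift $x\mapsto Ax+u(x)$, where $A$ is an integer matrix and $u$ is periodic. It is *expanding* if $|DT(x)v|\ge\omega|v|$ for some $\omega>1$ and all $x,v$.

An expanding map with Lipschitz derivative has a unique absolutely continuous invariant probability measure $\mu_T=\rho_T\,dx$, which is ergodic (see Krzyżewski and Szlenk, 1969, and Lemma 1 below). The data are
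$$D=\{(x_t,x_{t+1})\}_{t=0}^{n-1},\qquad x_0\sim\mu_T,\qquad x_{t+1}=T(x_t).$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the Lyapunov exponents of $(T,\mu_T)$, and fix $1\le j\le d$. With $\wedge^j$ the exterior power and $\|\cdot\|_F$ the Frobenius norm, the target is
$$\Lambda_j(T):=\lambda_1+\dots+\lambda_j=\lim_{k\to\infty}\frac1k\int G_k^T\,d\mu_T,\qquad G_k^T(x):=\log\|\wedge^jDT^k(x)\|_F. \tag{1}$$
Thus $\Lambda_1$ is the largest exponent, and $\Lambda_d=\int\log|\det DT|\,d\mu_T$ is the Kolmogorov–Sinai entropy.

### 2.2 $\tau$-mixing in reversed time

The transfer operator is $\mathcal L_T\varphi(y)=\sum_{Tx=y}\varphi(x)/|\det DT(x)|$. It describes the past given the future:
$$E[g(x_t)\mid x_{t+k},x_{t+k+1},\dots]=\frac{\mathcal L_T^k(\rho_Tg)}{\rho_T}(x_{t+k}).$$
We always use this version of the conditional law. The following property is well known (Dedecker and Prieur, 2005; Maume-Deschamps, 2006). Lemma 1 gives it with uniform constants.

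**Property 1.** *There are $C>0$ and $\theta<1$ such that, for every Lipschitz $g$,*
$$\Big|E[g(x_t)\mid x_{t+k},x_{t+k+1},\dots]-\int g\,d\mu_T\Big|\le C\theta^k\,\mathrm{Lip}(g).$$

### 2.3 Nyström approximation with sequential sub-sampling

Put $m=\lfloor n/2\rfloor$ and $h=(\log^3n/n)^{1/d}$. Since mixing runs backwards, we take the *last* block $D^*=\{(x_t,x_{t+1})\}_{t=m}^{n-1}$ as the sequential sub-sample. Define
$$K(x,x')=\sum_{k\in\mathbb Z^d,\ |k|\le1/(4\pi h)}\cos\big(2\pi k\cdot(x-x')\big),\qquad \mathcal H_{D^*}=\mathrm{span}\{K(x_t,\cdot):m\le t<n\}.$$
The *pilot* $S$ is a measurable choice of minimizer of
$$\max_{m\le t<n}|S(x_t)-x_{t+1}| \tag{2}$$
over the maps $S(x)=Ax+f(x)$ with $A\in\mathbb Z^{d\times d}$, $f\in(\mathcal H_{D^*})^d$ and $\mathrm{Lip}(S)\le2L$. Here $L$ is the bound in Assumption 1 below. As the data are exact, we use the uniform loss and no ridge penalty.

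### 2.4 Correction by residuals

Let $N=\lceil C_1\log n\rceil$ and $q=\lceil C_2\log n\rceil$. For an expanding map $S$, define a finite-time exponent and its derivative in a smooth periodic direction $u$:
$$\Lambda^{(N)}(S)=\int(G_{N+1}^S-G_N^S)\,dx,\qquad \Gamma_S(u)=\frac{d}{dt}\Big|_{t=0}\Lambda^{(N)}(S+tu).$$
Both are determined by $S$. Formula (12) below extends $\Gamma_S$ to all Lipschitz $u$.

Take the spaced sub-sample $X_i=x_{m-iq}$, $1\le i\le M:=\lfloor m/q\rfloor$. Let $\varepsilon_i\in\mathbb R^d$ be a shortest representative of the residual $x_{m-iq+1}-S(X_i)$. We use these residuals to estimate $\Gamma_S(T-S)$.

**The case $d\ge2$.** Let $\psi$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. With $\ell=hM^{-1/(2r)}$ and $\psi_\ell=\ell^{-d}\psi(\cdot/\ell)$, set
$$\widehat\Gamma=\frac1M\sum_{i=1}^M\frac{\Gamma_S\big(\psi_\ell(\cdot-X_i)\,\varepsilon_i\big)}{\rho_S(X_i)}. \tag{3}$$

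**The case $d=1$.** Here close pairs and triples carry additional information. Put
$$b_1=\frac1{S'}\Big(\sum_{i=0}^{N}\mathcal L_S^i(1-G_{N+1}^S)-\sum_{i=0}^{N-1}\mathcal L_S^i(1-G_N^S)\Big).$$
Let $\chi$ be a smooth probability density supported in $[1,2]$. For $0\le l\le l^*:=\lceil\log_2M\rceil$, let $w_l=2^{-l}/M$ and $\chi_l=w_l^{-1}\chi(\cdot/w_l)$. Write $\varepsilon[X_i,X_{i'}]=(\varepsilon_{i'}-\varepsilon_i)/(X_{i'}-X_i)$, and define
$$U_0(x,y)=\frac{b_1(x)\chi_0(y-x)}{\rho_S(x)\rho_S(y)}\,\varepsilon[x,y],$$
$$U_l(x,y,z)=\frac{b_1(x)\chi_l(y-x)\chi_{l-1}(z-x)}{\rho_S(x)\rho_S(y)\rho_S(z)}\big(\varepsilon[x,y]-\varepsilon[x,z]\big),\qquad l\ge1.$$
Let $\overline U_l$ be the average of $U_l$ over ordered pairs (for $l=0$) or triples (for $l\ge1$) of the $X_i$ with distinct indices. Set
$$\widehat\Gamma=\sum_{l=0}^{l^*}\overline U_l. \tag{4}$$

**Algorithm 1** (Nyström estimation with residual correction).

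1. Fit the pilot $S$ on $D^*$ by (2). If $S$ is not expanding, return $0$.
2. Compute the residuals on the spaced sub-sample.
3. Compute $\widehat\Gamma$ by (3) or (4).
4. Return $\widehat\Lambda_j$, the point of $[0,d\log L]$ nearest to $\Lambda^{(N)}(S)+\widehat\Gamma$.

## 3 Theoretical Behaviors

This section gives the learning rate of Algorithm 1 and a matching lower bound.

### 3.1 Setup and assumptions

For $s=p+\alpha$ with $p\ge0$ an integer and $0<\alpha\le1$, let $C^s$ consist of the functions with bounded derivatives up to order $p$ whose $p$-th derivatives are $\alpha$-Hölder. Thus $C^1$ is the Lipschitz class, and we set $C^0=L^\infty$. Matrices are measured in operator norm. We use the standard interpolation inequality
$$\|u\|_{C^s}\le C\|u\|_\infty^{1-s/s'}\|u\|_{C^{s'}}^{s/s'},\qquad 0\le s\le s'.$$

Fix $r\ge2$, $1<\omega<2$, $L>3$ and $2/3<\gamma<1$.

**Assumption 1.** *$\|DT\|_{C^{r-1}}\le L$, and $|DT(x)v|\ge\omega|v|$ for all $x,v$.*

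The second assumption is the usual domination condition, which separates the top $j$ exponents from the others. Write $\sigma_1\ge\dots\ge\sigma_d$ for singular values.

**Assumption 2.** *Either $j=d$, or $\sigma_{j+1}(DT^k(x))\le L\gamma^k\sigma_j(DT^k(x))$ for all $x$ and $k\ge1$.*

Assumption 2 is void for the entropy and for circle maps. Let $\mathcal T_j$ be the class of maps satisfying both assumptions. The ranges of $\omega,L,\gamma$ exclude no map, since decreasing $\omega$ or increasing $L$ and $\gamma$ enlarges the class.

Throughout, $c,C>0$ and $\theta\in(0,1)$ denote constants independent of $n$ and of $T\in\mathcal T_j$. All statements hold for $n$ above a threshold that is also independent of $T$.

### 3.2 Learning rate analysis

Define
$$\kappa=\frac{r-1}{d}+\kappa_0,\qquad \kappa_0=\begin{cases}\dfrac12,&d=1,\\[2mm]\dfrac{r-1}{2r},&d\ge2.\end{cases}$$

**Theorem 1.** *Let $r\ge2$. If $C_1$ is large enough, and $C_2$ is large enough in terms of $C_1$, then*
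$$\sup_{T\in\mathcal T_j}\big(E|\widehat\Lambda_j-\Lambda_j(T)|^2\big)^{1/2}\le C\big(n^{-\kappa}+n^{-2(r-1)/d}\big)(\log n)^{6r}.$$

When $r>d/2$ we have $\kappa<2(r-1)/d$, so the first term dominates. The next theorem shows that it cannot be improved.

**Theorem 2.** *Let $r\ge2$ and $r>d/2$. For every estimator $\widetilde\Lambda$ based on $D$, there is a $T\in\mathcal T_j$ such that*
$$P\big(|\widetilde\Lambda-\Lambda_j(T)|\ge c\,n^{-\kappa}(\log n)^{-6r}\big)\ge c.$$

**Corollary 1.** *If $r\ge2$ and $r>d/2$, then for every $1\le j\le d$,*
$$c\,n^{-\kappa}(\log n)^{-6r}\le\inf_{\widetilde\Lambda}\sup_{T\in\mathcal T_j}\big(E|\widetilde\Lambda-\Lambda_j(T)|^2\big)^{1/2}\le C\,n^{-\kappa}(\log n)^{6r}.$$

Accuracy $\eta$ therefore requires, and is achieved with, $\eta^{-1/\kappa}$ observations, up to logarithmic factors. In this range $\kappa>\max\{1/2,(r-1)/d\}$. The table compares the three exponents.

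| $(d,r)$ | Time averaging | Jacobian interpolation | Minimax exponent $\kappa$ |
|---|---|---|---|
| $(1,2)$ | $1/2$ | $1$ | $3/2$ |
| $(2,2)$ | $1/2$ | $1/2$ | $3/4$ |
| $(3,2)$ | $1/2$ | $1/3$ | $7/12$ |
| $(3,3)$ | $1/2$ | $2/3$ | $1$ |

The change between $d=1$ and $d\ge2$ comes from close returns of the orbit. Fitting two arbitrary bounded values at separation $z$ by a smooth function costs a squared norm proportional to $|z|^{-2}$. The integral of this cost near $z=0$ diverges at most logarithmically when $d\ge2$, so a fine oscillation of the map can be concealed by a smooth perturbation. On the circle it diverges polynomially, and the estimator (4) exploits this.

The results concern exact observations of the full state of an expanding map. We do not determine the rate for $r\le d/2$, and we optimize neither the logarithmic factors nor the running time.

## 4 Related Work

We discuss work on the target quantity, on the sampling scheme and on the correction step.

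### 4.1 Lyapunov exponents from time series

The classical algorithms are due to Wolf et al. (1985), Sano and Sawada (1985) and Eckmann et al. (1986). Brown, Bryant and Abarbanel (1991) use local fits of higher order. Eckmann and Ruelle (1992) argue, by counting neighbors, that such methods need records of length exponential in the dimension. Mera and Morán (2000) prove convergence of the Eckmann–Ruelle algorithm. Theorem 2 differs in that it applies to every estimator and gives the sharp power of the accuracy.

For autoregressions driven by noise, Ellner et al. (1991) and McCaffrey et al. (1992) study consistency and rates. Whang and Linton (1999) and Shintani and Linton (2004) prove asymptotic normality. These estimators average along the data, and their limit theorems are no faster than $n^{-1/2}$.

One may instead compute the exponents of a learned model (Pathak et al., 2017). Berry and Das (2024) and Park, Yang and Chandramoorthy (2024) study when such a model reproduces the true system. In our setting, the $C^1$ accuracy of the pilot gives this plug-in method the bound $n^{-(r-1)/d}$, up to logarithms. Theorem 1 gains a further factor $n^{-\kappa_0}$.

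### 4.2 Kernel methods and averages for dependent data

Rudi, Camoriano and Rosasco (2015) analyze Nyström regularization for independent samples. Sun et al. (2021) extend it to $\tau$-mixing series and bound the forecasting error. We take from the latter paper the contiguous block of centers. It also sub-samples with an interval and uses residuals as data, but does not consider Lyapunov exponents.

Hang et al. (2018) use mixing in reversed time to bring density estimation along orbits close to the rates for independent data. Tapered time averages converge very quickly on quasiperiodic orbits, but show no such gain in chaotic examples (Bou-Sakr-El-Tayar et al., 2025). Our gain comes from the exact values of the map that an orbit contains.

### 4.3 Estimation of functionals

Correcting an approximation by a Monte Carlo average of its residual goes back to Bakhvalov (1959); see Blanchet et al. (2023) for nonlinear integrals. One-step and $U$-statistic corrections are standard in functional estimation (Bickel and Ritov, 1988; Robins et al., 2008). For ordinary integration of Hölder functions the gain is $n^{-1/2}$ in every dimension. Here the derivative of the target is a linear response functional (Ruelle, 1997) acting on the derivative of the residual, which leads to the smaller gain $\kappa_0$ for $d\ge2$.

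Our proofs also use four known devices:

- norming sets (Jetter, Stöckler and Ward, 1999);
- coupling of densities (Korepanov, Kosloff and Melbourne, 2019);
- Gaussian conditioning under adaptive sampling (Traub, Wasilkowski and Woźniakowski, 1988);
- Blaschke products as explicitly solvable expanding maps (Slipantschuk, Bandtlow and Just, 2013).

## 5 Proofs

We first decompose the error and establish the sampling estimates. We then bound each error term, prepare the lower bound, and prove the two theorems.

### 5.1 Error decomposition

Write $\delta=T-S$. We call a smooth map $S$ *$h$-close* to $T$ if, for suitable lifts, $\delta$ is periodic and
$$\|\delta\|_{C^s}\le C_0h^{r-s},\qquad 0\le s\le r. \tag{5}$$
The constant $C_0=C_0(d,r,L)$ is fixed in Lemma 3. For small $h$, such an $S$ satisfies Assumption 1 with other fixed constants, and $\varepsilon_i=\delta(X_i)$.

Since $\Lambda_j(T)\in[0,d\log L]$, an $h$-close pilot gives
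$$|\widehat\Lambda_j-\Lambda_j(T)|\le\mathcal A+\mathcal R+\mathcal S, \tag{6}$$
where
$$\mathcal A=|\Lambda_j(T)-\Lambda^{(N)}(T)|,\qquad \mathcal R=|\Lambda^{(N)}(T)-\Lambda^{(N)}(S)-\Gamma_S(\delta)|,\qquad \mathcal S=|\widehat\Gamma-\Gamma_S(\delta)|.$$
We call these the truncation error, the second-order error and the sample error.

### 5.2 Bounds for transfer operators and sub-samples

The first lemma is classical. We include the argument because the constants must be uniform over the class.

**Lemma 1.** *Under Assumption 1, $\rho_T\ge c$ and $\|\rho_T\|_{C^{r-1}}\le C$. For all $k\ge0$,*
$$\|\mathcal L_T^k\varphi\|_{C^s}\le C\|\varphi\|_{C^s}\quad(s=0,1),\qquad \Big\|\mathcal L_T^k\varphi-\rho_T\int\varphi\Big\|_\infty\le C\theta^k\|\varphi\|_{C^1}.$$

**Proof.** The lift $T$ is a diffeomorphism of $\mathbb R^d$. We have $\mathcal L_T^k\varphi=\sum_\eta(\varphi\circ\eta)|\det D\eta|$, where the inverse branches are $\eta=T^{-k}(\cdot+l)$, $l\in\mathbb Z^d/A^k\mathbb Z^d$. Each is $\omega^{-k}$-Lipschitz.

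Write $r=p+\alpha$ with $0<\alpha\le1$. Apply the chain rule to $T^{-1}\circ T^{-k}$ and induct on the order of differentiation. Each seminorm $u_k$ of $T^{-k}$ of order $2,\dots,p$ or $r$ satisfies
$$u_{k+1}\le\omega^{-1}u_k+C\omega^{-(1+\alpha)k}.$$
Hence $\|DT^{-k}\|_{C^{r-1}}\le C\omega^{-k}$.

Put $J_T=\log|\det DT|$. The gradient of $\log|\det DT^{-k}|=-\sum_{i=1}^kJ_T\circ T^{-i}$ is then bounded in $C^{r-2}$, uniformly in $k$. So on $[0,2]^d$ the $C^{r-1}$ norm of $|\det D\eta|$ is at most $C$ times its infimum. The integrals of these functions over $[0,1]^d$ sum to one, and therefore
$$\sum_\eta\big\||\det D\eta|\big\|_{C^{r-1}([0,2]^d)}\le C. \tag{7}$$
This gives the first operator bound, and also $\|\mathcal L_T^k1\|_{C^{r-1}}\le C$.

Let $\mathcal C_a$ be the set of positive probability densities with $\mathrm{Lip}(\log\varphi)\le a$. Its members take values between $e^{-a\sqrt d}$ and $e^{a\sqrt d}$. Choose $a>1$, uniformly in $T$, with $(a+\mathrm{Lip}\,J_T)/\omega\le a-1$. Then $\mathcal L_T\mathcal C_a\subset\mathcal C_{a-1}$.

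With $\xi=e^{-a\sqrt d}/a$, it follows that $(\mathcal L_T\varphi-\xi)/(1-\xi)\in\mathcal C_a$ whenever $\varphi\in\mathcal C_a$. Iterating,
$$\|\mathcal L_T^k(\varphi_1-\varphi_2)\|_\infty\le e^{a\sqrt d}(1-\xi)^k,\qquad\varphi_1,\varphi_2\in\mathcal C_a.$$
Thus $\mathcal L_T^k1$ converges geometrically to $\rho_T\in\mathcal C_a$, which inherits the $C^{r-1}$ bound. Finally, a mean-zero Lipschitz $\varphi$ equals $C\,\mathrm{Lip}(\varphi)(\varphi_1-1)$ for some $\varphi_1\in\mathcal C_a$, which gives the last estimate. ∎

Taking $\varphi=\rho_T(g-\int g\,d\mu_T)$ proves Property 1.

**Lemma 2.** *Suppose Assumption 1 holds and $C_2$ is large. Let $t_1<\dots<t_{p+1}$ have gaps at least $q$.*

*(a) For every Lipschitz $F$, which may depend on $x_{t_{p+1}}$,*
$$\Big|E[F(x_{t_1},\dots,x_{t_p})\mid x_{t_{p+1}}]-\int F\,d\mu_T^{\otimes p}\Big|\le Cp\,\theta^q\,\mathrm{Lip}(F).$$

*(b) For every cube $Q$ with side in $[n^{-3},1/3]$ and volume $|Q|$,*
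$$c|Q|\le P(x_{t_1}\in Q\mid x_{t_2},x_{t_2+1},\dots)\le C|Q|.$$

*(c) For all $k\ge1$ and $0<s\le1$, we have $P(|x_{t+k}-x_t|\le s)\le Cs^d$.*

**Proof.** For (a), integrate out $x_{t_1},\dots,x_{t_p}$ in that order, using Property 1 each time.

For (b), place $\mathbf 1_Q$ between two functions with Lipschitz constants at most $Cn^3$ and integrals comparable to $|Q|$. Apply Property 1, with $C_2$ so large that $n^3\theta^q\le n^{-3d-1}$.

For (c), stationarity and a change of variables bound the probability by
$$C\sum_\eta\sup_{[0,1]^d}|\det D\eta|\cdot\mathrm{Leb}\{y\in[0,1]^d:\mathrm{dist}(y-\eta(y),\mathbb Z^d)\le s\}.$$
The map $y\mapsto y-\eta(y)$ is bi-Lipschitz with constants $1\pm\omega^{-1}$. Its image of the unit cube meets boundedly many balls of radius $s$ about lattice points, and the preimage of each has volume at most $Cs^d$. Now use (7). ∎

**Lemma 3.** *Under Assumption 1, the pilot is $h$-close to $T$ with probability at least $1-Cn\exp(-c\log^2n)$.*

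**Proof.** Partition the torus into equal cubes with diameter in $[h/2,h]$. By Lemma 2(b), the points $x_m,x_{m+q},\dots$ of the block all miss a given cube with probability at most
$$(1-ch^d)^{n/(2q)-2}\le\exp(-c\log^2n).$$
There are at most $Cn$ cubes, so the block is $h$-dense with the stated probability. Assume this holds.

Let $f$ be a real trigonometric polynomial with frequencies $|k|\le1/(4\pi h)$. Bernstein's inequality gives $\|\nabla f\|_\infty\le\|f\|_\infty/(2h)$, and hence
$$\|f\|_\infty\le2\max_{m\le t<n}|f(x_t)|. \tag{8}$$
The kernel $K$ reproduces these polynomials. By (8), no nonzero one is orthogonal to $\mathcal H_{D^*}$, so $\mathcal H_{D^*}$ contains them all.

A smooth Fourier cutoff of the periodic part of $T$ gives a map $T_h$ with these frequencies and $\|T-T_h\|_{C^s}\le Ch^{r-s}$ for $0\le s\le r$. It is admissible in (2). Thus $S-T_h$ is within $Ch^r$ of $\mathbb Z^d$ at the points of the block.

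By the Lipschitz bounds, $S-T_h$ is within $Ch<1/4$ of $\mathbb Z^d$ on all of $\mathbb R^d$. By continuity it stays near a single lattice point, which we take to be $0$. In particular it is bounded, so the linear parts of $S$ and $T_h$ agree. Now (8) gives $\|S-T_h\|_\infty\le Ch^r$. Bernstein's inequality and interpolation give $\|S-T_h\|_{C^s}\le Ch^{r-s}$, which proves (5). ∎

### 5.3 Error estimates based on shadowing

We use Theorem A of Bochi and Gourmelon (2009) in the following form. Consider a continuous cocycle of invertible matrices over a homeomorphism of a compact space. Suppose its products $P$ of length $k$ satisfy $\sigma_2(P)\le L\gamma^k\sigma_1(P)$, with $\gamma<1$. Then there is a continuous invariant splitting $E\oplus F$, with $\dim E=1$, such that $\|P|_F\|\le C\theta^k\|P|_E\|$.

**Lemma 4.** *Let $T\in\mathcal T_j$. For every orbit $z_i=T^iz_0$ there are numbers $\alpha_i\ge1$ such that*
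$$c\le\frac{\|\wedge^jDT^{l-i}(z_i)\|_F}{\alpha_i\cdots\alpha_{l-1}}\le C,\qquad0\le i\le l. \tag{9}$$
*Moreover, $\mathcal A\le C\theta^N$.*

**Proof.** Suppose $j<d$. Consider all two-sided sequences of matrices with $|B_i|\le L$ and $|B_i^{-1}|\le1$ whose consecutive products satisfy the inequality in Assumption 2. They form a compact shift-invariant set that does not depend on $T$. Since $T$ is onto, $(DT(z_i))_{i\ge0}$ extends to a member of this set.

We have $\sigma_2(\wedge^jB)/\sigma_1(\wedge^jB)=\sigma_{j+1}(B)/\sigma_j(B)$, so the quoted theorem applies to the cocycle $\wedge^jB_0$. Let $\alpha_i$ be the expansion of $E$ at time $i$, and let $\pi_i$ be the projection onto $E$ along $F$. By compactness, $1\le\|\pi_i\|_F\le C$. The ratio in (9) is at least $1$ and equals $\|\pi_i\|_F+O(\theta^{l-i})$. If $j=d$, the same holds with $\alpha_i=|\det DT(z_i)|$ and $\pi_i=1$. This proves (9).

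It also shows that $g_k:=G^T_{k+1}-G^T_k$ satisfies $g_k(z_i)=\log\alpha_{i+k}+O(\theta^k)$. Hence $|g_k|\le C$ and
$$|g_l-g_k\circ T^{l-k}|\le C\theta^k,\qquad l\ge k.$$
Integrating against $\mu_T$ and averaging over $l$, we get $|\Lambda_j(T)-\int g_k\,d\mu_T|\le C\theta^k$ from (1). Integrating against $dx$ with $l=N$, we get
$$\Lambda^{(N)}(T)=\int g_k\,\mathcal L_T^{N-k}1\,dx+O(\theta^k)=\int g_k\,d\mu_T+O(\theta^k+\theta^{N-k}).$$
Take $k=\lfloor N/2\rfloor$ and enlarge $\theta$. ∎

Fix $\theta$ to serve for Lemma 4, and for Lemma 1 applied both to $T$ and to $h$-close maps. Then fix $C_1\ge3$ with $\theta^N\le n^{-4r}$.

**Proposition 1.** *Let $T\in\mathcal T_j$, and let $S$ be $h$-close to $T$ for some $n^{-2}\le h\le n^{-1/(2d)}$. Then*
$$\mathcal A+\mathcal R\le CN^3h^{2r-2}, \tag{10}$$
$$\|\rho_T-\rho_S\|_\infty\le CNh^{r-1},\qquad\|\rho_T-\rho_S\|_{C^1}\le CNh^{r-2}. \tag{11}$$
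*Furthermore,*
$$\Gamma_S(u)=\int\big(\langle b_1,Du\rangle+\langle b_0,u\rangle\big)dx,\qquad\|b_1\|_\infty+\|b_0\|_\infty\le CN^2,\qquad\mathrm{Lip}(b_1)\le n^C. \tag{12}$$
*For $d=1$, $b_1$ is the function defined in Section 2.4.*

**Proof.** Fix $k\in\{N,N+1\}$.

*Step 1: change of variables.* For $x\in\mathbb R^d$ and $0\le i\le k$, put
$$y_i=S^ix,\qquad z_i=T^{-(k-i)}y_k,\qquad A_i=DS(y_i),\qquad A_i'=DT(z_i).$$
The map $H(x)=z_0$ commutes with integer translations, so it is a diffeomorphism of the torus. From $T^k\circ H=S^k$ we get $|\det DH|=\prod_{i<k}|\det A_i/\det A_i'|$. Therefore
$$\int G_k^T\,dx=\int F_x(A_0',\dots,A_{k-1}')\,dx, \tag{13}$$
where
$$F_x(B_0,\dots,B_{k-1})=\log\|\wedge^j(B_{k-1}\cdots B_0)\|_F\cdot\prod_{i<k}\Big|\frac{\det A_i}{\det B_i}\Big|.$$
Note that $F_x(A_0,\dots,A_{k-1})=G_k^S(x)$.

*Step 2: expansion of the orbit.* Let $e_i=z_i-y_i$. Then $e_k=0$ and
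$$T(z_i)-T(y_i)=e_{i+1}-\delta(y_i).$$
Since $T^{-1}$ is a contraction, $|e_i|\le Ch^r$. The left side equals $A_ie_i+O(h^{2r-1})$. Define
$$\dot e_i[u]=-\sum_{l=i}^{k-1}(A_l\cdots A_i)^{-1}u(y_l).$$
Solving the recursion backwards gives $e_i=\dot e_i[\delta]+O(h^{2r-1})$.

By (5), $|D\delta(z_i)-D\delta(y_i)|\le Ch^{r-2}h^r$. Also, because $r\ge2$,
$$|DS(z_i)-DS(y_i)-D^2S(y_i)e_i|\le C|e_i|^{\min\{2,r-1\}}\le Ch^{2r-2}.$$
Consequently $|A_i'-A_i|\le Ch^{r-1}$ and
$$A_i'-A_i=D\delta(y_i)+D^2S(y_i)\dot e_i[\delta]+O(h^{2r-2}). \tag{14}$$

*Step 3: derivatives of $F_x$.* Let $|B_i-A_i'|\le Ch^{r-1}$ for all $i$. Expand a consecutive product of the matrices $\wedge^jB_i$ around that of the $\wedge^jA_i'$, and apply (9) to each unperturbed stretch. This gives
$$\|\wedge^j(B_{l-1}\cdots B_i)-\wedge^j(A'_{l-1}\cdots A'_i)\|_F\le C\alpha_i\cdots\alpha_{l-1}\big((1+Ch^{r-1})^k-1\big).$$
Since $kh^{r-1}\to0$, the products of the $B_i$ also satisfy (9), with different constants.

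Let $P=\wedge^j(B_{k-1}\cdots B_0)$. A partial derivative of order one or two in the matrix entries alters at most two factors, so it is $O(\|P\|_F)$. The corresponding derivatives of $\log\|P\|_F$ are thus $O(1)$, while $\log\|P\|_F=O(k)$. The determinant factor and its first two partial derivatives are $O(1)$. Hence every first or second partial derivative of $F_x$ is $O(k)$ on the segment from $(A_i)$ to $(A_i')$.

*Step 4: conclusion.* Let $R_i(x)$ be the gradient of $F_x$ in $B_i$ at $(A_0,\dots,A_{k-1})$. Taylor's formula, (13) and (14) give
$$\int(G_k^T-G_k^S)\,dx=\sum_{i<k}\int\big\langle R_i,\,D\delta(y_i)+D^2S(y_i)\dot e_i[\delta]\big\rangle\,dx+O(k^3h^{2r-2}).$$
Identity (13) also holds with $S+tu$ in place of $T$, for smooth $u$ and small $t$. Differentiating it at $t=0$ shows that the sum above, with $u$ in place of $\delta$, is the derivative of $\int G_k^{S+tu}dx$. Subtracting the cases $k=N+1$ and $k=N$ and using Lemma 4 proves (10).

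The sum has the form
$$\sum_{i<k}\int\big(\langle R_i,Du\circ S^i\rangle+\langle v_i,u\circ S^i\rangle\big)dx,\qquad|R_i|+|v_i|\le Ck,$$
because the inverse products in $\dot e_i$ decay geometrically. Its coefficient functions are therefore $\sum_i\mathcal L_S^iR_i$ and $\sum_i\mathcal L_S^iv_i$. Explicitly,
$$R_i=\nabla_{B_i}\log\|P\|_F-G_k^S\,A_i^{-\top},$$
so Step 3 and the chain rule give $\mathrm{Lip}(R_i)\le C^k$. Lemma 1 now yields (12). For $d=1$ we have $R_i=(1-G_k^S)/(S'\circ S^i)$, which gives the stated formula for $b_1$.

Finally, $\mathcal L_T^k1=\mathcal L_S^k|\det DH|$ and $|\det DH|=1+O(kh^{r-1})$. Lemma 1 gives the first bound in (11). The second follows by interpolation with the $C^{r-1}$ bounds on the two densities. ∎

**Proposition 2.** *Let $T\in\mathcal T_j$, and let $C_2$ be large enough. On the event that the pilot is $h$-close to $T$,*
$$\big(E[\mathcal S^2\mid x_m]\big)^{1/2}\le CN^3\big(h^{r-1}M^{-\kappa_0}+h^{2r-2}\big).$$

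**Proof.** The block $D^*$, and hence $S$, is a function of $x_m$. Given $x_m$, the quantity $\mathcal S^2$ is a function of $X_1,\dots,X_M$. By (5) and (12), its Lipschitz constant is at most $n^C$, with an exponent independent of $C_2$. By Lemma 2(a), for large $C_2$ we may replace the $X_i$ by independent samples from $\mu_T$, changing the conditional expectation by at most $n^{-4r}$.

*The case $d\ge2$.* The mean of (3) is $\Gamma_S(\psi_\ell*(\delta\rho_T/\rho_S))$. By (5), (11) and the moment conditions on $\psi$,
$$\|\psi_\ell*\delta-\delta\|_{C^1}\le C\ell^{r-1},\qquad\|\delta(\rho_T/\rho_S-1)\|_{C^1}\le CNh^{2r-2}.$$
So the bias is at most $CN^2\ell^{r-1}+CN^3h^{2r-2}$.

Since $\|\psi_\ell\|_{L^1}+\|\nabla\psi_\ell\|_{L^1}\le C/\ell$, (12) bounds each summand by $CN^2h^r/\ell$. The standard deviation is thus at most $CN^2h^r/(\ell\sqrt M)$. Our choice of $\ell$ gives
$$\frac{h^r}{\ell\sqrt M}=\ell^{r-1}=h^{r-1}M^{-\kappa_0},$$
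as required.

*The case $d=1$.* Now $\varepsilon[x,y]$ is the divided difference of $\delta$, and $w_0=1/M\le h$. By (5),
$$|U_0|\le CN^2h^{r-1}M\,\mathbf 1\{|x-y|\le2/M\},$$
$$|U_l|\le CN^2h^{r-2}w_l^{-1}\,\mathbf 1\{\mathrm{diam}\{x,y,z\}\le4w_l\},\qquad l\ge1.$$

If the samples had density $\rho_S$, the means of the $\overline U_l$ would telescope to
$$\iint b_1(x)\chi_{l^*}(y-x)\,\varepsilon[x,y]\,dx\,dy=\int b_1\delta'\,dx+O(N^2h^{r-2}M^{-2}).$$
Since $\sum_l\int|U_l|\le CN^2h^{r-1}$, passing to the density $\rho_T$ changes this by $O(N^3h^{2r-2})$. The omitted term $\int b_0\delta$ is $O(N^2h^r)$. The bias is therefore within the stated bound.

For the variance, only tuples that share indices contribute. A fraction $O(M^{-p})$ of the pairs of triples share exactly $p\in\{1,2,3\}$ indices. Both values of $U_l$ are then nonzero with probability $O(w_l^{5-p})$. Hence, for $l\ge1$,
$$\mathrm{Var}(\overline U_l)\le CN^4h^{2r-4}\sum_{p=1}^3M^{-p}w_l^{3-p}\le CN^4h^{2r-2}/M.$$
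The same count for pairs gives
$$\mathrm{Var}(\overline U_0)\le CN^4h^{2r-2}M^2\sum_{p=1}^2M^{-p}M^{-(3-p)}\le CN^4h^{2r-2}/M.$$
Summing the $l^*+1\le CN$ standard deviations completes the proof. ∎

### 5.4 Bounds for interpolation along an orbit

In this subsection and in the proof of Theorem 2, assume $r>d/2$ and redefine the scales:
$$h=(n\log^4n)^{-1/d},\qquad\epsilon=(\log n)^{-3},\qquad\ell=\begin{cases}h,&d=1,\\h^{1+d/(2r)},&d\ge2.\end{cases}$$

We first build a map whose entropy responds to an oscillation of wavelength $\ell$. Let
$$\beta(x)=3x+\frac1\pi\sum_{l\ge1}\frac{\epsilon^l}{l}\sin2\pi lx.$$
With $z=e^{2\pi\mathrm ix}$, we have $e^{2\pi\mathrm i\beta(x)}=z^2(z-\epsilon)/(1-\epsilon z)$. This function is holomorphic on the closed unit disc and has a double zero at the origin. By the mean value property, $\beta$ preserves Lebesgue measure, and the functions $\cos2\pi\beta^i$, $i\ge0$, are orthogonal with squared $L^2$ norm $1/2$. Here $\beta^i$ denotes the $i$-th iterate.

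Writing $x=(x^{(1)},\dots,x^{(d)})$, define
$$S(x)=\big(\beta(x^{(1)}),3x^{(2)},\dots,3x^{(j)},2x^{(j+1)},\dots,2x^{(d)}\big).$$
For a periodic scalar function $W$, set
$$T_W=S+\beta'(x^{(1)})\,W\,\mathbf e_1,\qquad\Gamma_0(W)=\Gamma_S\big(\beta'(x^{(1)})\,W\,\mathbf e_1\big).$$
From now on, $\Gamma_S$ and $\Lambda^{(N)}$ are formed with the exterior power $\wedge^d$, so that $\Lambda^{(N)}(T)=\int J_T\circ T^Ndx$.

**Lemma 5.** *We have $|\Gamma_0(W)|\le CN\epsilon\|\partial_1W\|_{L^1}$. Moreover, there is a smooth $\phi$ with $\|\phi\|_{C^s}\le C_s\ell^{-s}$ for all $s\ge0$ and $|\Gamma_0(\phi)|\ge c\epsilon/\ell$.*

**Proof.** With $y_i=S^ix$, the chain rule gives
$$\frac d{dt}\Big|_{t=0}J_{T_{tW}}(T_{tW}^Nx)=\partial_1W(y_N)+\sum_{i=0}^N\big(W\,\partial_1(J_S\circ S^{N-i})\big)(y_i).$$
Since $S$ preserves Lebesgue measure, integration by parts yields $\Gamma_0(W)=-\int B\,\partial_1W\,dx$. Here $B$ is the function of $x^{(1)}$ given by
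$$B=\sum_{i=0}^N\log(\beta'/3)\circ\beta^i=\frac{2\epsilon}3\sum_{i=0}^N\cos2\pi\beta^i+O(N\epsilon^2).$$
This proves the first claim.

Let $k=\lfloor\log_3(1/\ell)\rfloor$, which is at most $N$, and put $\phi(x)=\sin2\pi\beta^k(x^{(1)})$. Since $(\beta^k)'=3^k(1+O(N\epsilon))$, orthogonality gives
$$-\Gamma_0(\phi)=2\pi\,3^k\big(\epsilon/3+O(N^2\epsilon^2)\big).$$
As $N^2\epsilon\to0$, this is at least $c\epsilon/\ell$.

Finally, $\beta$ is holomorphic on $|\mathrm{Im}\,x|\le1$, where $|\beta'|\le3+C\epsilon$. So $\phi$, as a function of $x^{(1)}$, is holomorphic and uniformly bounded on $|\mathrm{Im}\,x^{(1)}|\le3^{-k}/2$. Cauchy's estimates and interpolation give the derivative bounds. ∎

We next show that, on the observed orbit, $\phi$ can be imitated by a function of small norm at the scale $h$. Let $\nu=\lceil r\rceil+2d$, and let $\mathcal H$ be the reproducing kernel Hilbert space with norm
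$$\|f\|_{\mathcal H}^2=\sum_{k\in\mathbb Z^d}(1+|hk|^2)^\nu|\hat f(k)|^2.$$
This is a fixed positive combination of the quantities $h^{2|\alpha|}\|\partial^\alpha f\|_{L^2}^2$, $|\alpha|\le\nu$. In particular, functions with disjoint supports are orthogonal.

**Lemma 6.** *Under Assumption 1, with probability $1-o(1)$ uniformly in $T$, there is an $f\in\mathcal H$ with $f(x_t)=\phi(x_t)$ for $0\le t<n$ and $\|f\|_{\mathcal H}^2\le(\log n)^{-3}$.*

**Proof.** Let $d=1$, so that $\ell=h$. Take a smooth partition of unity at scale $h$, and multiply $\phi$ by the sum of those members whose supports contain some $x_t$. The resulting $f$ has $|f^{(p)}|\le Ch^{-p}$ for $p\le\nu$, and its support has measure at most $Cnh$. Thus $\|f\|_{\mathcal H}^2\le Cnh=C(\log n)^{-4}$.

Now let $d\ge2$. Let $\mathcal E$ be the event that, for all distinct $t,t'\in[0,n)$,

- $|x_t-x_{t'}|>n^{-2}$, and
- $|x_t-x_{t'}|>4h$ whenever $|t-t'|<q$.

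By Lemma 2(c), $P(\mathcal E^c)\le Cn^{2-2d}+Cnqh^d=o(1)$.

Let $\mathcal N_t=\{t'\ne t:|x_t-x_{t'}|\le2h\}$. Let $\zeta$ be smooth and supported in the open unit ball, with $\zeta(0)=1$. On $\mathcal E$ define, in a chart around $x_t$,
$$f_t(x)=\zeta\Big(\frac{x-x_t}h\Big)\prod_{t'\in\mathcal N_t}\frac{\langle x-x_{t'},x_t-x_{t'}\rangle}{|x_t-x_{t'}|^2}.$$
Then $f_t(x_{t'})=\mathbf 1\{t=t'\}$, so $f=\sum_t\phi(x_t)f_t$ interpolates $\phi$. Rescaling by $h$ and applying Leibniz's rule gives
$$\|f_t\|_{\mathcal H}^2\le Ch^d\prod_{t'\in\mathcal N_t}\frac{Ch^2}{|x_t-x_{t'}|^2}.$$
Also $f_t\perp f_{t'}$ unless $t'\in\mathcal N_t\cup\{t\}$. Since $1+\#\mathcal N_t\le2^{\#\mathcal N_t}$, we obtain
$$\|f\|_{\mathcal H}^2\le C\sum_t(1+\#\mathcal N_t)\|f_t\|_{\mathcal H}^2\le Ch^d\sum_t\prod_{t'\in\mathcal N_t}\Theta(x_t,x_{t'}). \tag{15}$$
To define $\Theta$, partition the torus into cubes of side $n^{-2}$. Then $\Theta(x,y)$ is the supremum of
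$$Ch^2\max\{|x'-y'|,n^{-2}\}^{-2}\,\mathbf 1\{|x'-y'|\le2h\}$$
over $x'$ and $y'$ in the cubes containing $x$ and $y$. Because $d\ge2$,
$$\sup_x\int\Theta(x,y)\,dy\le Ch^d\log n.$$

On $\mathcal E$, the times in $\mathcal N_t\cup\{t\}$ have gaps at least $q$. So the product in (15) is at most $\sum_V\prod_{t'\in V}\Theta(x_t,x_{t'})$, summed over all sets of times $V\not\ni t$ for which $V\cup\{t\}$ has such gaps.

Fix such a $V$ with $p$ elements. By repeated use of Lemma 2(b), the corresponding $p+1$ points lie in prescribed cubes with probability at most $(Cn^{-2d})^{p+1}$. As $\Theta$ is constant on products of cubes, the term indexed by $V$ has expectation at most $C(Ch^d\log n)^p$. Therefore
$$E\big[\mathbf 1_{\mathcal E}\|f\|_{\mathcal H}^2\big]\le Cnh^d\sum_{p\ge0}\frac{(Cnh^d\log n)^p}{p!}\le C(\log n)^{-4}.$$
Markov's inequality finishes the proof. ∎

### 5.5 Error analysis

**Proof of Theorem 1.** Here $h=(\log^3n/n)^{1/d}$ and $M\ge cn/\log n$. The event that the pilot is $h$-close to $T$ is determined by $x_m$. On this event, (6) and Propositions 1 and 2 bound the conditional root mean square error by
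$$CN^3\big(h^{r-1}M^{-\kappa_0}+h^{2r-2}\big)\le C\big(n^{-\kappa}+n^{-2(r-1)/d}\big)(\log n)^{6r}.$$
On its complement the error is at most $d\log L$. By Lemma 3, the probability of the complement decays faster than any power of $n$. ∎

**Proof of Theorem 2.** We use the notation of Section 5.4.

*Step 1: the prior.* Let $Z$ be the centered Gaussian field whose covariance is the reproducing kernel of $\mathcal H$. Let $\xi$ be an independent standard normal variable, and put
$$W=a(Z+\xi\phi),\qquad a=h^{r+d/2}(\log n)^{-2}.$$
The Fourier series of $Z$ gives $E|\partial^\alpha Z(x)|^2\le Ch^{-2|\alpha|-d}$ for $|\alpha|\le\lceil r\rceil+d$. The embedding $W^{d,1}\subset L^\infty$ on cubes of side $h$, with Hölder's inequality, gives
$$\|v\|_\infty\le Ch^{-d/p}\sum_{|\alpha|\le d}h^{|\alpha|}\|\partial^\alpha v\|_{L^p}.$$
Taking $p=\log n$ and using Gaussian moment bounds, we get
$$E\|\partial^\alpha Z\|_\infty\le Ch^{-|\alpha|-d/2}\sqrt{\log n},\qquad|\alpha|\le\lceil r\rceil.$$
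Also $(h/\ell)^r\le h^{-d/2}$. By Markov's inequality, Lemma 5 and interpolation, there is an event $\Omega$ of probability $1-o(1)$ on which
$$\|W\|_{C^s}\le Ch^{r-s}/\log n,\qquad0\le s\le r.$$

*Step 2: the maps belong to the class.* On $\Omega$, the map $S$ is $h$-close to $T_W$. Moreover, $DT_W$ is within $o(1)$ of $\mathrm{diag}(3I_j,2I_{d-j})$ in $C^{r-1}$, so Assumption 1 holds.

The span of the first $j$ coordinates is invariant under $DT_W$ and is expanded by at least $3-o(1)$. The transpose of $DT_W$ acts as $2I$ on the orthogonal complement. For $j<d$ it follows that $\sigma_j(DT_W^k)\ge(3-o(1))^k$ and $\sigma_{j+1}(DT_W^k)\le2^k$. Hence $T_W\in\mathcal T_j$.

By the same block triangular structure, the last $d-j$ exponents equal $\log2$. Proposition 1, applied with index $d$, now gives
$$\Lambda_j(T_W)=\Lambda_*+\Gamma_0(W)+O(N^3h^{2r-2})\quad\text{on }\Omega, \tag{16}$$
where $\Lambda_*=\Lambda^{(N)}(S)-(d-j)\log2$ is deterministic.

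*Step 3: the posterior.* Draw $x_0$ uniformly and independently of $W$, and let $x_{t+1}=T_W(x_t)$. Let $\mathcal F$ be generated by $x_0,W(x_0),\dots,W(x_{n-1})$. The data $D$ are $\mathcal F$-measurable.

Given $x_0,W(x_0),\dots,W(x_{t-1})$, the point $x_t$ is determined, so the next observation is a fixed linear functional of $W$. By induction, the law of $W$ given $\mathcal F$ is Gaussian, with the covariance it would have if the points had been fixed in advance.

Let $\widetilde K$ be the covariance kernel of $W$, and let $g_0$ represent $\Gamma_0$ in its reproducing kernel Hilbert space. Let $P_D$ be the Nyström projection onto $\mathrm{span}\{\widetilde K(x_t,\cdot):t<n\}$. Given $\mathcal F$, the variable $\Gamma_0(W)$ is normal with standard deviation
$$\Delta=\|(I-P_D)g_0\|_{\widetilde K}=\sup\big\{|\Gamma_0(u)|:\|u\|_{\widetilde K}\le1,\ u(x_t)=0\text{ for all }t<n\big\}.$$
A normal variable lies at least one standard deviation from any given number with probability above $0.3$. So every estimator satisfies
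$$P\big(|\widetilde\Lambda-\Lambda_*-\Gamma_0(W)|\ge\Delta\big)\ge0.3. \tag{17}$$

*Step 4: the projection error.* On $\Omega$, Lemma 1 gives $dx\le C\,d\mu_{T_W}$. Applying Lemma 6 conditionally on $W$, we find that the interpolant $f$ exists with probability $1-o(1)$.

The function $u=a(\phi-f)$ vanishes at every $x_t$, $t<n$, and $\|u\|_{\widetilde K}^2\le1+\|f\|_{\mathcal H}^2\le2$. By Lemma 5 and $\ell\le h$,
$$|\Gamma_0(f)|\le CN\epsilon h^{-1}\|f\|_{\mathcal H}=o(\epsilon/\ell).$$
Hence, with probability $1-o(1)$,
$$\Delta\ge\Delta_0:=c\,a\epsilon/\ell=c\,h^{d\kappa}(\log n)^{-5}=c\,n^{-\kappa}(\log n)^{-4\kappa-5}.$$

*Step 5: conclusion.* Since $\kappa<2(r-1)/d$, the remainder in (16) is $o(\Delta_0)$. By (17), with probability at least $1/4$, the event $\Omega$ holds and $|\widetilde\Lambda-\Lambda_j(T_W)|\ge\Delta_0/2$.

By Fubini's theorem, for some fixed $T=T_W\in\mathcal T_j$ this inequality holds on a set of initial points of Lebesgue measure at least $1/4$. By Lemma 1, that set has $\mu_T$-measure at least $c$. Finally, $\kappa\le r-1/2$ gives $4\kappa+5\le6r$, which proves the theorem. ∎

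Corollary 1 follows directly from Theorems 1 and 2.
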